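# Online Portfolio Selection with Group Sparsity: Optimal Regret for Any Number of Stocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who rebalances $n$ stocks pays for the $\ell_1$ length of each trade, which can be $\sqrt n$ times its Euclidean length. Das, Johnson, and Banerjee (2014) studied this problem with gradients of Euclidean norm at most $G$, a fixed regularizer such as the group lasso, and an $\ell_1$ penalty of weight $\lambda$ on updates. We determine the minimax regret of their model, up to universal constants, in all three cases they considered. For convex losses it is $\sqrt{G(G+\lambda)T}$, with no dependence on $n$ or on the regularizer. Shifting comparators of $\ell_1$ path length $P$ cost a further factor $\sqrt{1+P}$. For strongly convex losses, the worst-case regret passes from order $\log T$ through $(T\log n)^{1/3}$ to $\sqrt T$ as $n$ grows. On the full simplex with a Lipschitz regularizer, we also obtain a dimension-free $T^{1/3}$ bound and a shifting bound that uses only the Euclidean path length.

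## 1 Introduction

Investors in a large market often have standing preferences about which sectors to hold, and they pay a fee on every position they change. A small adjustment to each of many positions can add up to a large bill. We ask how much harder this makes learning as the number of stocks grows.

Online portfolio selection gives guarantees without a statistical model of prices (Cover 1991; Helmbold et al. 1998; Blum and Kalai 1997). Das, Johnson, and Banerjee (2014), henceforth DJB, added a group-sparsity regularizer and an $\ell_1$ trading penalty. Their main theorem gives $O(\sqrt T)$ regret when the penalty weight is of order $1/\sqrt T$. Work on switching costs allows a constant weight, but every bound we know for this model then grows with $n$.

In this paper, we first remove that dependence for convex losses, for every convex regularizer. The algorithm averages the minimizers of a work function under bounded noise. Next, we find the dependence on all parameters for strongly convex losses. With $n=T$ and the other parameters fixed, this lowers the regret from about $\sqrt T$ to $(T\log T)^{1/3}$. We then treat shifting comparators, and give simpler updates with stronger guarantees on the full simplex. Lower bounds show that the rates are optimal.

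## 2 Online Portfolio Selection

On day $t$, the investor chooses a portfolio $p_t$ in the simplex $\Delta_n$ and then sees the vector $x_t$ of price relatives. Wealth is multiplied by $\langle p_t,x_t\rangle$, so the natural loss is $f_t(p)=-\log\langle p,x_t\rangle$. Adding a ridge term makes it strongly convex.

On the simplex, $\mathbf 1-x_t/\langle p,x_t\rangle$ is a subgradient of this loss. Thus $G$ measures the Euclidean size of the daily excess returns, and it can be larger in a larger market. We call a bound *dimension-free* if $n$ enters only through $G$.

## 3 Portfolio Selection with Group Sparsity

Sector preferences are expressed by a regularizer. DJB use $r(p)=\lambda_1\sum_g w_g\|p_{|g}\|_2$ over disjoint sectors $g$, and state their theorems for a general $r$. We work in the same generality.

### 3.1 Related Work

Write $A=\sqrt{G(G+\lambda)T}$, let $\beta$ be the strong convexity parameter, and let $P_1$ and $P_2$ be the comparator's $\ell_1$ and $\ell_2$ path lengths.

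Euclidean switching costs are well understood for convex losses (Zhang et al. 2021; 2022; Jacobsen et al. 2026) and strongly convex losses (Anava, Hazan, and Mannor 2015; Li and Zhang 2026). Applying those results here replaces $\lambda$ by $\lambda\sqrt n$. Entropic methods control $\ell_1$ movement directly, at a logarithmic price (Geulen, Vöcking, and Winkler 2010; Cesa-Bianchi et al. 2012; Daniely and Mansour 2019). Gaussian smoothing (Abernethy et al. 2014) can be tuned to reduce the static price to $(\log n)^{1/4}$. Zhang et al. (2026) treat shifting portfolios without a gradient bound, in the costless setting.

| Case | Earlier methods | This paper |
|---|---|---|
| Convex | $\sqrt{G(G+\lambda\sqrt n)T}$ or $A(\log n)^{1/4}$ | $A$ |
| Strongly convex | $G(G+\lambda\sqrt n)\beta^{-1}\log T$, or the row above | $S+M$ (Theorem 2) |
| Shifting | $\sqrt{G(G+\lambda\sqrt n)T(1+P_2)}$ up to logarithms, or $A\sqrt{(1+P_1)\log(nT)}$ | $A\sqrt{1+P_1}$ in general, $A\sqrt{1+P_2}$ on $\Delta_n$ |

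Table 1: Orders of regret. The earlier bounds, and our bound in terms of $P_2$, are shown for $\Delta_n$ with $r=0$.

Our methods draw on several earlier ideas. Perturbed leaders are analyzed by Kalai and Vempala (2005). Andrew et al. (2013) perturb a work function in one dimension, and Sellke (2020) averages its minimizers over the dual unit ball. Our noise density and its stability estimate (Lemma 1) appear in vector balancing in Guo, Fang, and Lu (2026), who credit the use of that density to Smirnov and Vershynin. Epasto et al. (2020) construct soft-max maps on the simplex with dimension-free $\ell_2$-to-$\ell_1$ Lipschitz constants. The lower bounds use repeated losses as in Geulen, Vöcking, and Winkler (2010), and extend the one-dimensional quadratic construction of Li and Zhang (2026).

### 3.2 Problem Formulation

The feasible set $\mathcal P\subset\mathbb R^n$ is compact and convex, with $\ell_1$-diameter at most $2$. This includes every closed convex subset of $\Delta_n$, and other diameters follow by scaling. The known regularizer $r:\mathcal P\to\mathbb R$ is convex and continuous. We normalize it so that $\min r=r(p^\circ)=0$.

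Each loss $f_t$ is convex and has, at every point, a subgradient of Euclidean norm at most $G$. After playing $p_t$, the learner sees such a subgradient $g_t$ at $p_t$. For $\lambda>0$ (the $\lambda_2$ of DJB), the regret against $u_1,\dots,u_T\in\mathcal P$ is

$$R_T(u_{1:T})=\sum_{t=1}^T\big[f_t(p_t)+r(p_t)+\lambda\|p_{t+1}-p_t\|_1-f_t(u_t)-r(u_t)\big].\tag{1}$$

We write $R_T(u)$ for a fixed comparator, and $P_i=\sum_{t<T}\|u_{t+1}-u_t\|_i$ for $i=1,2$. The comparator trades for free in (1), so our upper bounds also hold when it is charged. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

Staying at $p^\circ$ has regret at most $2GT$. By convexity, (1) can only increase if $f_t+r$ is replaced by

$$\ell_t(p)=\langle g_t,p\rangle+r(p).$$

## 4 Online Lazy Updates with Bounded Noise

Throughout, $Z$ is a random vector with independent coordinates of density $\cos^2(\pi z/2)$ on $[-1,1]$. The first algorithm treats the regularizer as one more coordinate.

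**Algorithm 1: Perturbed work function** (parameter $\sigma>0$)

1. Let $K=\{(p,h):p\in\mathcal P,\ r(p)/G\le h\le4\}$ and $c_t=(g_t,G)$.
2. On day $t$, define for $z\in\mathbb R^{n+1}$
$$V_t(z)=\min_{v_1,\dots,v_t\in K}\Big\{\sum_{s<t}\big(\langle c_s,v_s\rangle+\sigma\|v_{s+1}-v_s\|_1\big)+\langle z,v_t\rangle\Big\}.\tag{2}$$
3. Set $\bar v_t=(p_t,h_t)=\mathbb E\,\nabla V_t(\sigma Z)$ and play $p_t$.

The set $K$ is compact and convex, with $\ell_1$-diameter at most $6$. The function $V_t$ is concave and Lipschitz. Its gradient exists almost everywhere and equals the last point of a minimizing path. Hence $\bar v_t\in K$.

For $\beta$-strongly convex losses, put

$$k=\Big(\frac{\beta^2T}{\lambda G}\Big)^{2/3},\qquad \tilde\ell_t(p)=\ell_t(p)+\frac\beta2\|p-p_t\|_2^2 .$$

Let $\kappa=\min\{n,k\}$ and $L=\log(en/\kappa)$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and

$$\phi''(s)=\frac1{(|s|+1/n)(1+\kappa|s|)}.$$

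This is a damped variant of the hyperbolic entropy of Ghai, Hazan, and Singer (2020).

**Algorithm 2: Regularized leader** (parameters $\mu,\sigma\ge0$)

1. Translate so that $p^\circ=0$. Let $\mathcal P'=\{p\in\mathcal P:r(p)\le2G\}$, $\tilde r=r+\frac\beta2\|\cdot\|_2^2$, and $b=\min\{G^2/\beta,\,G\sqrt T\}$.
2. With $Z\in\mathbb R^{n+1}$, let
$$\tilde\ell_0(p)=\frac b2\|p\|_2^2+\mu\sum_i\phi(p(i))+\frac{\sigma\tilde r(p)}G+\Big\langle\sigma Z,\Big(p,\frac{\tilde r(p)}G\Big)\Big\rangle .$$
3. Let $y_t$ minimize $\sum_{s=0}^{t-1}\tilde\ell_s$ over $\mathcal P'$, and play $p_t=\mathbb E\,y_t$.

Since $1+Z_{n+1}\ge0$, the function $\tilde\ell_0$ is strongly convex. To handle an unknown path length, we use the movement-aware aggregation of Zhang et al. (2021).

**Algorithm 3: Aggregation**

1. Let $J\ge0$ be the least integer with $2^JA\ge GT$. For $0\le j<J$, expert $j$ runs Algorithm 1 with $\sigma=2^{-j}A$. Expert $J$ stays at $p^\circ$. Start with weights $\alpha_1(j)\propto2^{-j}$.
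2. Play $p_t=\sum_j\alpha_t(j)p_t^j$, and pass $g_t$ to every expert.
3. Set $\alpha_{t+1}(j)\propto\alpha_t(j)e^{-C_t(j)/(4A)}$, where $C_t(j)=\ell_t(p^j_t)+\lambda\|p^j_{t+1}-p^j_t\|_1$.

**Updates on the full simplex.** Suppose $\mathcal P=\Delta_n$ and $r$ has subgradients of Euclidean norm at most $G_r$. For the group lasso, $G_r=\lambda_1\|w\|_2$. We absorb $r$ into the losses, so that $r$ becomes $0$ and $G$ becomes $\bar G=G+G_r$, also in the definitions of $A$ and $k$. For convex losses, start anywhere and use

$$p_{t+1}(i)=\big(\sqrt{p_t(i)}-g_t(i)/\sigma-\nu_t\big)_+^2,\tag{3}$$

where the scalar $\nu_t$ normalizes the sum. This is mirror descent with the $1.5$-entmax map (Peters, Niculae, and Martins 2019). For strongly convex losses, use

$$p_t=\operatorname*{argmin}_{p\in\Delta_n}\Big\{\frac{\beta T}k\sum_i\int_0^{p(i)}\arctan\sqrt{kx}\,dx+\sum_{s=1}^{t-1}\tilde\ell_s(p)\Big\}.\tag{4}$$

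Both updates are separable up to one multiplier and need no expectation.

## 5 Analysis

Each lower bound below holds in expectation, on a loss sequence fixed in advance, for every randomized learner. This remains true if the learner sees all of $f_t$ after playing. Proofs are in Section 6.

**(a) General Convex Functions.** We allow any trading penalty and make no Lipschitz assumption on $r$.

**Theorem 1** *Algorithm 1 with $\sigma=A$ satisfies, for every $u\in\mathcal P$,*

$$R_T(u)\le13\sqrt{G(G+\lambda)T}.$$

*If $n\ge2$ and $\lambda\le GT$, every learner has worst-case regret $\gtrsim\sqrt{G(G+\lambda)T}$ on $\Delta_n$ with $r=0$.*

**(b) Strongly Convex Functions.** Here each $f_t$ is $\beta$-strongly convex in the Euclidean norm.

**Theorem 2** *Let $n\ge2$, $0<\beta\le G/4$ and $\lambda\le GT$. Define*

$$S=\frac{G^2}\beta\log\Big(1+\frac{\beta\sqrt T}G\Big),\qquad
M=\begin{cases}\dfrac{\lambda G\sqrt n}\beta\log\dfrac{ek}n,&n\le k,\\[3mm]
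\min\Big\{\Big(\dfrac{\lambda^2G^2T}\beta\log\dfrac{en}k\Big)^{1/3},\ \sqrt{\lambda GT}\Big\},&n>k.\end{cases}$$

*For every $\mathcal P$ and $r$, Algorithm 2, tuned as in Section 6.2, satisfies $R_T(u)\lesssim S+M$ for all $u\in\mathcal P$. Conversely, there is a polytope $\mathcal P\subseteq\Delta_n$ on which, with $r=0$, every learner has worst-case regret $\gtrsim S+M$.*

On the simplex, bounded gradients force $\beta\le\sqrt2G$, so the restriction on $\beta$ costs only a constant there. For $\lambda>GT$, monotonicity in $\lambda$ shows that never trading is optimal up to constants.

**(c) Shifting Bounds.** The next bound needs no advance knowledge of the path length.

**Theorem 3** *Algorithm 3 satisfies, for every comparator sequence,*

$$R_T(u_{1:T})\le40\sqrt{G(G+\lambda)T(1+P_1)}.$$

*If $n\ge2$, $\lambda\le GT$ and $P\ge0$, every learner on $\Delta_n$ with $r=0$ has worst-case regret $\gtrsim\min\{A\sqrt{1+P},\,GT\}$ against sequences with $P_1\le P$.*

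DJB print a shifting bound $O(\sqrt T)+\zeta P_1$ against the best sequence, with $\zeta=1$ for their Euclidean update. The coefficient appears to omit an inverse step size. Under random losses $\pm G(p(1)-p(2))/\sqrt2$, hindsight gains $GT/\sqrt2$ with $P_1\le2T$, which contradicts the printed form for large $G$. With that factor restored, their bound is $O(\sqrt T(1+P_1))$.

**(d) The Full Simplex.** For Lipschitz regularizers, including the group lasso, both of the last two bounds can be sharpened.

**Theorem 4** *Let $\mathcal P=\Delta_n$ and $\bar G=G+G_r$.*

*(i) Algorithm 3, with (3) in place of Algorithm 1, satisfies*
$$R_T(u_{1:T})\le40\sqrt{\bar G(\bar G+\lambda)T(1+P_2)}.$$

*(ii) For $\beta$-strongly convex losses, update (4) satisfies*
$$R_T(u)\le\frac{\bar G^2}\beta(1+\log T)+26\Big(\frac{\lambda^2\bar G^2T}\beta\Big)^{1/3}.$$

When $\lambda\asymp G$, $P_2\ge1$ and $P_1\asymp\sqrt nP_2$, part (i) improves both earlier shifting bounds in Table 1 by a factor of order at least $n^{1/4}$. Part (ii) shows that the factor $\log^{1/3}(en/k)$ in Theorem 2, although necessary in general, is not needed on the full simplex.

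## 6 Proofs

### 6.1 General Convex Functions

**Lemma 1** *If a measurable map $F$ takes values in a set of $\ell_1$-diameter $D$, then*

$$\|\mathbb EF(\sigma Z+c)-\mathbb EF(\sigma Z)\|_1\le\frac{\pi D\|c\|_2}{2\sigma}.$$

*Proof.* The density $Q$ of $Z$, extended by zero, is continuously differentiable. The coordinates $-\pi\tan(\pi Z_i/2)$ of $\nabla\log Q(Z)$ are independent, with mean $0$ and variance $\pi^2$. By Cauchy–Schwarz, $\int|\langle\nabla Q,c\rangle|\le\pi\|c\|_2$. Integrating along the shift, the total variation distance between $Z$ and $Z+c/\sigma$ is at most $\pi\|c\|_2/(2\sigma)$. A maximal coupling gives the claim. ∎

The next lemma shows that lifting a comparator to $K$ is cheap, however steep $r$ is.

**Lemma 2** *For every $u_{1:T}$ there are $v_1,\dots,v_T\in K$, of $\ell_1$ path length at most $2P_1$, with $\sum_t\langle c_t,v_t\rangle\le\sum_t\ell_t(u_t)$.*

*Proof.* Among sequences in $\mathcal P$ of $\ell_1$ path length at most $P_1$, let $u'_{1:T}$ minimize $\sum_t\ell_t(u'_t)$. Put $h'_t=r(u'_t)/G$.

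Replacing one point by a neighbor does not lengthen a path. Hence $\ell_t(u'_t)\le\ell_t(u'_{t+1})$ and $\ell_{t+1}(u'_{t+1})\le\ell_{t+1}(u'_t)$. Together these give

$$|h'_{t+1}-h'_t|\le\|u'_{t+1}-u'_t\|_1.\tag{5}$$

Suppose $h'_t>4$ for some $t$. Let $[i,j]$ be the maximal interval containing $t$ on which $h'>2$, and replace all its points by $p^\circ$. Each affected loss strictly decreases, since its linear part changes by at most $2G$. If $i>1$, then by (5) the old path from time $i-1$ to time $t$ had length more than $2$, while the new one has length at most $2$. The same holds from $t$ to $j+1$ if $j<T$. This contradicts minimality.

Thus $v_t=(u'_t,h'_t)\in K$, and (5) bounds the path length. ∎

**Lemma 3** *For any vectors $g_t$ of norm at most $G$ and any $u_{1:T}$, Algorithm 1 satisfies $r(p_t)\le4G$,*

$$\|p_{t+1}-p_t\|_1\le\frac{5G}\sigma,\qquad\sum_{t=1}^T[\ell_t(p_t)-\ell_t(u_t)]\le\sigma(6+2P_1)+\frac{7G^2T}\sigma .$$

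*Proof.* Since $\bar v_t\in K$, we have $r(p_t)\le4G$ and $\ell_t(p_t)\le\langle c_t,\bar v_t\rangle$.

If $\|z\|_\infty\le\sigma$, the choice $v_{t+1}=v_t$ minimizes $\sigma\|v_{t+1}-v_t\|_1+\langle z,v_{t+1}\rangle$. So (2) gives

$$V_{t+1}(z)=V_t(z+c_t)\qquad\text{whenever }\|z\|_\infty\le\sigma.\tag{6}$$

Let $m(s)=\mathbb E\nabla V_t(\sigma Z+sc_t)$. Then $m(0)=\bar v_t$, and differentiating (6) inside the cube gives $m(1)=\bar v_{t+1}$. We have $\|c_t\|_2\le\sqrt2G$. Lemma 1, applied to the first $n$ coordinates with $D=2$, therefore bounds the movement by $\sqrt2\pi G/\sigma\le5G/\sigma$.

Applied to all coordinates with $D=6$, it gives $\|m(s)-m(0)\|_1\le3\sqrt2\pi Gs/\sigma$. By (6), Fubini's theorem and $\|c_t\|_\infty\le G$,

$$\mathbb E[V_{t+1}(\sigma Z)-V_t(\sigma Z)]=\int_0^1\langle c_t,m(s)\rangle\,ds\ge\langle c_t,\bar v_t\rangle-\frac{7G^2}\sigma.\tag{7}$$

Insert the path of Lemma 2 into (2), with $v_{T+1}=v_T$. For $\|z\|_\infty\le\sigma$ we have $\langle z,v_T\rangle-V_1(z)\le6\sigma$, so

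$$V_{T+1}(z)-V_1(z)\le\sum_t\ell_t(u_t)+2\sigma P_1+6\sigma.$$

Summing (7) completes the proof. ∎

Lemma 3 gives $R_T\le\sigma(6+2P_1)+7A^2/\sigma$. Taking $P_1=0$ and $\sigma=A$ proves the upper bound of Theorem 1.

The expectation in Algorithm 1 can be replaced by an average $\hat p_t$ over $N$ fresh samples, each requiring one convex program. Given the past, $\mathbb E\|\hat p_t-p_t\|_1\le2\sqrt{n/N}$ and $\mathbb E\,r(\hat p_t)\le Gh_t$. The proof above bounds $\sum_t\langle c_t,\bar v_t\rangle$ for arbitrary $g_t$, so sampling adds at most $2(G+2\lambda)T\sqrt{n/N}$ to the bound in expectation.

### 6.2 Strongly Convex Functions

We use the be-the-leader inequality (Kalai and Vempala 2005): if $y_{t+1}$ minimizes $F_t=\sum_{s=0}^t\tilde\ell_s$ for each $t\ge0$, then $\sum_{t=0}^T\tilde\ell_t(y_{t+1})\le F_T(u)$ for every feasible $u$.

**The losses.** A point with $r(u)>2G$ is worse than $p^\circ$ every day, so we may assume $u\in\mathcal P'$. By strong convexity we may replace $f_t+r$ by $\tilde\ell_t$ in (1). Jensen's inequality gives $\tilde\ell_t(p_t)\le\mathbb E\tilde\ell_t(y_t)$.

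Splitting the integral of $\phi''$ at $1/\kappa$ gives $|\phi'|\le\log(1+n/\kappa)+1\le2L$. On $\mathcal P'$ we have $\|p\|_1\le2$ and $\tilde r\le5G/2$. Hence $\tilde\ell_0$ varies by at most $2b+4\mu L+7\sigma$.

Fix $Z$, and write

$$\delta_t=y_{t+1}-y_t,\quad E_t=\tilde\ell_t(y_t)-\tilde\ell_t(y_{t+1}),\quad r_t=r(y_t)\in[0,2G],\quad b_t=b+\beta t.$$

The function $F_t$ is a convex function plus $\frac{b_t}2\|p\|_2^2+\mu\sum_i\phi(p(i))$. Optimality of $y_t$ and $y_{t+1}$, with Taylor's theorem, gives a point $\bar y$ on the segment between them such that

$$E_t\ge F_t(y_t)-F_t(y_{t+1})\ge\frac12\sum_iD_i\,\delta_t(i)^2,\qquad D_i=b_t+\mu\phi''(\bar y_i).\tag{8}$$

Since $\tilde\ell_t-r$ is $2G$-Lipschitz, (8) implies $E_t\le2G\sqrt{2E_t/b_t}+r_t-r_{t+1}$. By the AM–GM inequality,

$$E_t\le\frac{8G^2}{b_t}+2(r_t-r_{t+1}).\tag{9}$$

Now $G\le b$ and $\sum_t1/b_t\le\beta^{-1}\log(1+\beta T/b)\le T/b$. Considering $\beta\sqrt T\le G$ and $\beta\sqrt T>G$ separately, we get $b+\sum_tE_t\lesssim S$. Therefore

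$$R_T(u)\lesssim S+\mu L+\sigma+\lambda\sum_t\|p_{t+1}-p_t\|_1.\tag{10}$$

**First tuning: $\mu=0$ and $\sigma=\sqrt{\lambda GT}$.** Up to a constant, $\tilde\ell_t(p)=\langle g_t-\beta p_t,p\rangle+\tilde r(p)$. Adding this loss is thus the same as shifting $\sigma Z$ by $(g_t-\beta p_t,G)$, a vector of norm at most $2G$. Lemma 1 gives $\|p_{t+1}-p_t\|_1\le2\pi G/\sigma$, so $R_T(u)\lesssim S+\sqrt{\lambda GT}$.

**Second tuning: $\sigma=0$ and $\mu=\lambda G\sqrt\kappa\,L^{-2/3}/\beta$.** Now $p_t=y_t$. Let $T_0=T(\kappa/k)^{3/2}$, so that $\kappa\mu=\beta T_0L^{-2/3}\le\beta T_0$.

We have $1/\phi''(s)\le2|s|+1/n+\kappa s^2$. Use $\min\{x,y+z\}\le y+\sqrt{xz}$ and $\|\bar y\|_1\le2$. For $t\le T_0$ this gives

$$\sum_i\frac1{D_i}\le\sum_i\Big(\frac{2|\bar y_i|+1/n}\mu+|\bar y_i|\sqrt{\frac\kappa{\mu\beta t}}\Big)\le\frac7\mu\sqrt{\frac{T_0}t}.$$

By (8) and Cauchy–Schwarz, $\|\delta_t\|_1^2\le14E_t\sqrt{T_0/t}/\mu$. Summation by parts in (9) gives

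$$\sum_{t\le T_0}t^{1/4}E_t\le\Big(\frac{32G^2}\beta+4G\Big)T_0^{1/4}\le\frac{33G^2}\beta T_0^{1/4}.$$

A second application of Cauchy–Schwarz yields

$$\sum_{t\le T_0}\|\delta_t\|_1\lesssim\frac{T_0^{1/4}}{\sqrt\mu}\Big(\sum_{t\le T_0}t^{1/4}E_t\Big)^{1/2}\Big(\sum_{t\le T_0}t^{-3/4}\Big)^{1/2}\lesssim G\sqrt{\frac{T_0}{\beta\mu}}=\frac{G\sqrt\kappa}\beta L^{1/3}.$$

Days $t>T_0$ exist only if $n<k$. In that case $H=\sum_{t>T_0}1/(\beta t)\lesssim\beta^{-1}\log(ek/n)$, and (8) and (9) give

$$\sum_{t>T_0}\|\delta_t\|_1\le\sqrt n\sum_{t>T_0}\sqrt{\frac{2E_t}{\beta t}}\le\sqrt{2nH(8G^2H+4G)}\lesssim\frac{G\sqrt n}\beta\log\frac{ek}n .$$

Substitute these estimates into (10), and note that

$$M_0:=\frac{\lambda G\sqrt k}\beta=\frac{\beta T}k=\Big(\frac{\lambda^2G^2T}\beta\Big)^{1/3}.\tag{11}$$

The tuning with the smaller bound proves the upper bound of Theorem 2. ∎

### 6.3 Shifting Bounds

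For $j<J$ we have $2^{-j}A>G+\lambda$, so by Lemma 3 each expert pays at most $5G$ per day for trading. The costs $C_t(j)$ of any one day thus lie in an interval of length $2G+4G+5G=11G$.

Let $\eta=1/(4A)$. The standard bound for exponential weights (Cesa-Bianchi and Lugosi 2006) is

$$\sum_t\big[\langle\alpha_t,C_t\rangle-C_t(j)\big]\le\frac{\log(1/\alpha_1(j))}\eta+\frac{\eta(11G)^2T}8 .$$

The curve of distributions proportional to $\alpha_te^{-sC_t}$ has $\ell_1$ speed equal to the mean absolute deviation of $C_t$. Hence $\|\alpha_{t+1}-\alpha_t\|_1\le11\eta G/2$. Because $\mathcal P$ has diameter at most $2$,

$$\|p_{t+1}-p_t\|_1\le\sum_j\alpha_t(j)\|p^j_{t+1}-p^j_t\|_1+\|\alpha_{t+1}-\alpha_t\|_1.$$

Use convexity of $\ell_t$ and $\alpha_1(j)\ge2^{-j-1}$. The linearized cost of Algorithm 3 exceeds that of expert $j$ by at most

$$\frac{(j+1)\log2}\eta+16\eta A^2\le7\cdot2^jA.$$

Let $j$ be the smaller of $J$ and the least integer $j'\ge0$ with $4^{j'}\ge1+P_1$. If $j<J$, Lemma 3 bounds the expert's linearized regret by $13\cdot2^jA$. If $j=J$, that regret is at most $2GT\le2\cdot2^jA$. Since $2^j\le2\sqrt{1+P_1}$, the upper bound of Theorem 3 follows. ∎

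### 6.4 The Full Simplex

**Lemma 4** *Let $\Gamma:\mathbb R\to[0,\infty)$ be nondecreasing and $C$-Lipschitz. Suppose $p,p'\in\Delta_n$ have coordinatewise square roots $a_i=\Gamma(z_i)$ and $a_i'=\Gamma(z_i-g_i-\nu)$. Then $\|p'-p\|_1\le4C\|g\|_2$.*

*Proof.* If $\nu\ge0$, then $a_i'-a_i\le C|g_i|$ for all $i$. Since $\|a\|_2=\|a'\|_2=1$,

$$\|p'-p\|_1=2\sum_i(a_i'^2-a_i^2)_+\le2C\sum_i|g_i|(a_i+a_i')\le4C\|g\|_2.$$

If $\nu<0$, exchange the roles of $p$ and $p'$. ∎

*Proof of Theorem 4(i).* Lemma 4 with $\Gamma(z)=z_+/\sigma$ shows that (3) moves at most $4\bar G/\sigma$ per day. Let $a_t=\sqrt{p_t}$ coordinatewise. The vector $a_{t+1}-a_t+g_t/\sigma+\nu_t\mathbf 1$ is nonnegative and vanishes on the support of $p_{t+1}$. Hence

$$\langle g_t,p_{t+1}-u_t\rangle\le\sigma\langle a_{t+1}-a_t,\,u_t-p_{t+1}\rangle.$$

Summation by parts gives $\sum_t\langle a_{t+1}-a_t,u_t\rangle\le1+P_2$, because $\|a_t\|_2=1$. Convexity of $x^3$ on $[0,\infty)$ gives

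$$\sum_t\langle a_{t+1}-a_t,p_{t+1}\rangle\ge\tfrac13\big(\|a_{T+1}\|_3^3-\|a_1\|_3^3\big)\ge-\tfrac13.$$

So $\sum_t\langle g_t,p_t-u_t\rangle\le\sigma(4/3+P_2)+4\bar G^2T/\sigma$. Thus (3) satisfies the conclusions of Lemma 3 with $\bar G$ and $P_2$, and Section 6.3 applies unchanged. ∎

*Proof of Theorem 4(ii).* Take $M_0$ from (11) with $\bar G$ in place of $G$, and let $F_t$ be the objective defining $p_{t+1}$ in (4). The point $p_t$ minimizes $F_{t-1}+\frac\beta2\|\cdot-p_t\|_2^2=F_t-\langle g_t,\cdot\rangle$. By strong convexity, $\|p_{t+1}-p_t\|_2\le\bar G/(\beta t)$. The first term of (4) lies in $[0,\pi M_0/2]$. By be-the-leader, the regret excluding trading is at most $\pi M_0/2+\sum_t\bar G^2/(\beta t)$.

The optimality conditions for $p_t$ and $p_{t+1}$ have the form in Lemma 4, with

$$\Gamma(z)=\chi^{-1}(z_+),\qquad\chi(a)=\beta ta^2+M_0\arctan(\sqrt k\,a).$$

Put $\tau=t/T$ and $y=\sqrt k\,a$. Splitting at $y=\tau^{-1/3}$ shows that

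$$\chi'(a)=M_0\sqrt k\Big(2\tau y+\frac1{1+y^2}\Big)\ge\frac12M_0\sqrt k\,\tau^{2/3}.$$

Since $\sum_t(T/t)^{2/3}\le3T$, Lemma 4 bounds the trading cost by $24\lambda\bar GT/(M_0\sqrt k)=24M_0$. ∎

### 6.5 Lower Bounds

We use the van Trees inequality (Gill and Levit 1995). Suppose a scalar parameter has a continuously differentiable prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Suppose the observation takes finitely many values, with smooth positive probabilities and Fisher information at most $I$. Then every estimator has Bayes mean squared error at least $1/(I+I_0)$.

**The market.** Let $\mathcal P\subseteq\Delta_n$, $r=0$ and $0<\beta\le G/4$. Fix an integer $1\le m\le n/2$, numbers $\omega\in\{1,1/m\}$ and $0<a\le1/2$, and a nonnegative vector $o$ with $\|o\|_1\le1$. Put $d_j=e_{2j-1}-e_{2j}$ and $\gamma=G/\sqrt{8m\omega}$.

Draw $\theta=aZ\in\mathbb R^m$ once. A *shock* is a vector $q=\gamma\sum_j\xi_jd_j$, where the $\xi_j$ are independent signs with means $\theta_j$. When $\omega=1/m$, we keep one uniformly chosen sign and set the others to zero. In both cases $\|q\|_2=G/2$. Define

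$$\bar q=\mathbb E[q\mid\theta]=\gamma\omega\sum_j\theta_jd_j,\qquad u^\theta=o+\bar q/\beta.$$

Suppose every shock satisfies $|\langle q,p-p'\rangle|\le\Lambda\|p-p'\|_1$ on $\mathcal P$. Divide the days into blocks of length $B_0=1+\lfloor\lambda/(2\Lambda)\rfloor$, the last possibly shorter. Draw a fresh shock for each block, and throughout that block use

$$f_t(p)=\frac\beta2\|p-o\|_2^2-\langle q,p\rangle.$$

These losses are $\beta$-strongly convex, with gradient norm at most $\sqrt2\beta+G/2\le G$.

**Lemma 5** *For every learner, every comparator $u\in\mathcal P$ depending only on $\theta$, and every $0<B\le B_0$,*

$$\mathbb ER_T(u)\ge\frac{G^2B}{88\beta}\log\Big(1+\frac{\omega a^2T}B\Big)-\frac{\beta T}2\,\mathbb E\|u-u^\theta\|_2^2 .$$

*Proof.* Up to a term independent of $p$,

$$f_t(p)=\frac\beta2\|p-u^\theta\|_2^2-\langle q-\bar q,p\rangle.$$

The last term has mean zero at $u$ and at the first portfolio of each block. Moving within a block changes the sum of these terms by at most $2\Lambda(B_0-1)\le\lambda$ times the distance moved. The trading cost covers this, so

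$$\mathbb ER_T(u)\ge\frac\beta2\sum_t\mathbb E\|p_t-u^\theta\|_2^2-\frac{\beta T}2\mathbb E\|u-u^\theta\|_2^2.$$

Let $\hat\theta_j=\beta\langle d_j,p_t-o\rangle/(2\gamma\omega)$. Orthogonality of the $d_j$ gives

$$\frac\beta2\|p_t-u^\theta\|_2^2\ge\frac{\gamma^2\omega^2}\beta\sum_j(\hat\theta_j-\theta_j)^2.$$

Before day $t$, the learner has seen at most $1+(t-1)/B$ shocks. Each has Fisher information $\omega/(1-\theta_j^2)\le4\omega/3$ about $\theta_j$, and $I_0=\pi^2/a^2$. Apply van Trees conditionally on the other coordinates of $\theta$ and on the learner's randomness. This gives

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{11\,\big(\omega(t-1)/B+a^{-2}\big)}.$$

Sum over $j$ using $m\gamma^2\omega=G^2/8$, and bound the sum over $t$ below by an integral. ∎

**Dense shocks.** Take $\mathcal P=\Delta_n$, $\omega=1$, $\Lambda=\gamma$, and $o$ uniform on the first $2m$ coordinates. With $a=\beta/(2m\gamma)\le1/2$ we have $u^\theta\in\Delta_n$, so we choose $u=u^\theta$. The choice $m=B=1$, and the choice $B=\lambda/(2\gamma)$ for general $m$, give respectively

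$$\mathbb ER_T\gtrsim\frac{G^2}\beta\log\Big(1+\frac{\beta^2T}{G^2}\Big),\tag{12}$$

$$\mathbb ER_T\gtrsim\frac{\lambda G\sqrt m}\beta\log\Big(1+(k/m)^{3/2}\Big).\tag{13}$$

*Lower bound in Theorem 1.* Taking $\beta=G/(4\sqrt T)$ in (12) gives order $G\sqrt T$. Taking $m=1$ and $\beta=\frac14\sqrt{\lambda G/T}$ in (13) gives order $\sqrt{\lambda GT}$. ∎

*Lower bound in Theorem 3.* Let $\tau=\lceil\lambda/G\rceil$ and $N=\min\{1+\lfloor P/2\rfloor,\lfloor T/\tau\rfloor\}$. Run independent instances from Theorem 1 on $N$ epochs of length $\lfloor T/N\rfloor\ge\tau$, with zero losses afterwards. The combined comparator has $P_1\le2(N-1)\le P$. The expected regret is $\gtrsim A\sqrt N\gtrsim\min\{A\sqrt{1+P},GT\}$. ∎

*Lower bound in Theorem 2.* It suffices to obtain $S$ and $M$ on separate instances and take the harder one. The two instances used for Theorem 1 remain admissible for every smaller value of $\beta$.

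If $\beta\sqrt T\le G/4$, the first of them gives order $G\sqrt T\ge S$. Otherwise (12) gives order $S$. For $M$ there are three cases.

- If $k<1$, then $M\le\sqrt{\lambda GT}$. For $k^{3/2}\le1/16$, use the second instance from Theorem 1. Otherwise (13) with $m=1$ gives order $\lambda G/\beta\ge\sqrt{\lambda GT}$.
- If $n\le k$, use (13) with $m=\lfloor n/2\rfloor$.
- If $1\le k<n$, then $M=M_0\min\{\log(en/k),k^{3/4}\}^{1/3}$, and (13) with $m=\max\{1,\lfloor k/2\rfloor\}$ gives order $M_0$.

It remains to gain the extra factor in the third case. Now set

$$m=\big\lfloor\min\{k^{3/4},\ \log_2(n/(3k))\}\big\rfloor.$$

If $m$ is below a sufficiently large universal constant, then $M\lesssim M_0$ and we are done. Otherwise $M\lesssim M_0m^{1/3}$, and we build a polytope on which small changes of exposure require large trades.

Since $2m+2^m\lceil k\rceil\le n$, there are disjoint sets $I_\epsilon$, for $\epsilon\in\{\pm1\}^m$, each consisting of $\lceil k\rceil$ coordinates beyond the first $2m$. Let $o$ put mass $1/(4m)$ on each of the first $2m$ coordinates, and let $\rho=\frac14m^{-1/3}k^{-1/2}\le1/(4m)$. Take $\mathcal P$ to be the convex hull of the portfolios

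$$v_\epsilon=o+\rho\sum_j\epsilon_jd_j+\tfrac12\,\mathrm{Unif}(I_\epsilon).$$

If $p$ and $p'$ have mixing weights $\alpha$ and $\alpha'$, then

$$\|p-p'\|_1\ge\tfrac12\|\alpha-\alpha'\|_1,\qquad|\langle d_j,p-p'\rangle|\le2\rho\|\alpha-\alpha'\|_1.$$

So for $\omega=1/m$ we may take $\Lambda=4\rho\gamma$, where $\gamma=G/\sqrt8$.

Set $a=\rho\beta m/\gamma\le1/2$, so that $u^\theta=o+\rho\sum_jZ_jd_j$. Let $u$ be the mean of $v_\epsilon$ under independent signs $\epsilon_j$ with means $Z_j$. It differs from $u^\theta$ only on the sets $I_\epsilon$, and $\|u-u^\theta\|_2^2\le1/(4k)$.

Finally, take $B=\lambda/(2\Lambda)=\sqrt2\,\lambda m^{1/3}\sqrt k/G$, for which $\omega a^2T/B=1/\sqrt8$. Lemma 5 and (11) give

$$\mathbb ER_T(u)\ge M_0\Big(\frac{\sqrt2\,\log(1+1/\sqrt8)}{88}\,m^{1/3}-\frac18\Big)\gtrsim M_0m^{1/3}\gtrsim M.\qquad∎$$

## 7 Conclusion

We have determined the worst-case order of regret for composite online learning with $\ell_1$-lazy updates, for convex losses, strongly convex losses and shifting comparators. For convex losses, neither the number of stocks nor the regularizer affects the worst-case rate. For strongly convex losses, the rate changes form when the number of stocks reaches $(\beta^2T/(\lambda G))^{2/3}$. Algorithm 1 solves convex programs that grow with time, and it would be useful to match its guarantee for arbitrary regularizers with an update as cheap as (3).
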